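# On the tangent kernel of infinitely deep finite-width networks: a dimension-free spectral law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the eigenvalue decay of the Neural Tangent Kernel (NTK) of a finite-width residual network in the infinite-depth limit. With Gaussian weights and $1/\sqrt L$ scaling, the NTK converges to a random kernel. Suppose that the activation function increases on the positive half-line and is smooth apart from a jump of its $\kappa$-th derivative at zero. For Gaussian or spherical inputs, we prove that the $j$-th eigenvalue is almost surely of exact order $j^{-\kappa-3/2}$, at every width $n\ge4$ and in every input dimension $d\ge4$. For ReLU, the law is $j^{-5/2}$. The upper bound holds at all widths and for every input distribution with finite moments. By contrast, the infinite-width exponent depends on $d$ and tends to $1$ as $d$ grows. The infinite-depth NTK is therefore non-degenerate, which answers a question of Hayou. It has a universal spectral exponent, and no amount of depth recovers the infinite-width one.

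## 1 Introduction

The Neural Tangent Kernel [2] describes how the output of a network responds to a gradient step. In the linearized training dynamics, the component of the target along the $j$-th eigenfunction is fitted at a time of order $1/\lambda_j$. The decay of the eigenvalues $\lambda_j$ thus determines which functions can be learned, and how fast. What is known depends on the limit under consideration.

- *Infinite width.* For inputs on $\mathbb S^{d-1}$, the ReLU NTK has $\lambda_j\asymp j^{-1-1/(d-1)}$, for multi-layer perceptrons [3] and for ResNets [5]. If the first discontinuous derivative of the activation has order $\kappa$, the exponent for perceptrons is $1+(2\kappa-1)/(d-1)$, apart from some special cases [4]. Such exponents determine scaling laws for the training loss [6].

- *Large width and large depth.* Scaling the residual blocks keeps the infinite-width kernels non-degenerate at infinite depth [7], and the two limits commute for the covariance [8]. For perceptrons with depth proportional to width, the NTK remains random [9]. For ResNets with two-layer blocks, depth plays the role of the hidden width of the blocks [10].

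- *Infinite depth at finite width.* With one Gaussian matrix per block, the network converges to a diffusion process [1, 11]. Limits of the Jacobian and of backpropagation appear in [11, 12]. Gassiat and Suciu [13] relate training to the Malliavin matrix, which is invertible for smooth bracket-generating vector fields. We know of no earlier result on eigenvalue decay in this limit.

Hayou [1] showed that, in the last limit, the law of the output is highly sensitive to the activation function, and concluded that there is no universal kernel regime. That paper ends by asking whether the NTK has a non-degenerate limit at fixed width. We show that it does, and that universality reappears in its spectrum. Our contributions are as follows.

1. We construct the limiting NTK, with a convergence rate, for a class of activations that includes ReLU.
2. We prove that $\lambda_j=O(j^{-\kappa-3/2})$ almost surely, for every width, every dimension and every input distribution with finite moments.
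3. We prove a matching almost sure lower bound, with no logarithmic loss, for $n,d\ge4$. It also applies to data on a manifold.
4. We show that the same law holds for polynomially many eigenvalues of the finite-depth network.

All proofs are in the appendix.

## 2 The infinite-depth limit of the tangent kernel

We use the architecture of [1], with width $n$, depth $L$ and a linear readout:

$$
Y_0=W_{in}x,\qquad Y_l=Y_{l-1}+L^{-1/2}W_l\,\phi(Y_{l-1}),\qquad f(x)=\langle w,Y_L\rangle .
$$

The weights are independent, with $W_{in}^{ij}\sim\mathcal N(0,1/d)$ and $W_l^{ij},w^i\sim\mathcal N(0,1/n)$. The inputs follow a probability measure $\mu$ on $\mathbb R^d$ with finite moments of all orders.

**Assumption.** The activation $\phi$ equals $\phi_-$ on $(-\infty,0]$ and $\phi_+$ on $(0,\infty)$. The functions $\phi_\pm\in C^\infty(\mathbb R)$ vanish at $0$, and each of their derivatives of order at least one is bounded. The product $\phi\phi''$ is bounded on $\mathbb R\setminus\{0\}$.

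We set $\phi'(0)=\phi_-'(0)$. The *order* of $\phi$ is

$$
\kappa=\inf\{k:\phi_+^{(k)}(0)\ne\phi_-^{(k)}(0)\}\in\{1,2,\dots,\infty\}.
$$

Let $\Theta^L$ be the NTK with respect to the standardized weights $\sqrt n\,W_l$. By the chain rule, $\Theta^L(x,x')=\int_0^1\langle F^L_t(x),F^L_t(x')\rangle\,dt$, where

$$
F^L_t=n^{-1/2}\Big(\frac{\partial Y_L}{\partial Y_l}\Big)^{\!\top}w\;\phi(Y_{l-1})^\top\qquad\text{for } t\in[(l-1)/L,\,l/L).
$$

Training $W_{in}$ and $w$ as well adds a kernel of rank at most $n(d+1)$, which does not affect the order of decay of the eigenvalues.

Let $B$ be an $n\times n$ matrix of independent Brownian motions of variance $t/n$. We couple all depths by setting $L^{-1/2}W_l=B_{l/L}-B_{(l-1)/L}$. The infinite-depth network and its Jacobian solve

$$
dX_t=dB_t\,\phi(X_t),\quad X_0=W_{in}x,\qquad\qquad dJ_t=dB_t\,D_tJ_t,\quad J_0=I,
$$

where $D_t=\operatorname{diag}\phi'(X_t)$. The matrix $J_t$ is invertible, and we define

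$$
p_t=(J_1J_t^{-1})^\top w,\qquad F_t=n^{-1/2}p_t\,\phi(X_t)^\top,\qquad \Theta(x,x')=\int_0^1\langle F_t(x),F_t(x')\rangle\,dt .
$$

Define $T:L^2([0,1];\mathbb R^{n\times n})\to L^2(\mu)$ by $Th(x)=\int_0^1\langle F_t(x),h_t\rangle\,dt$, and define $T_L$ from $F^L$ in the same way. The integral operators of $\Theta$ and $\Theta^L$ on $L^2(\mu)$ are $TT^*$ and $T_LT_L^*$. We denote their eigenvalues, in decreasing order, by $\lambda_j$ and $\lambda_j^L$.

**Proposition 1.** *For every $\varepsilon>0$, we have $\mathbb E\|T_L-T\|_{HS}^2=O(L^{-1/2+\varepsilon})$. In particular, $\Theta^L(x,x')\to\Theta(x,x')$ in $L^1$ for all $x,x'$.*

The proof is in Appendix C. The possible jump of $\phi'$ is handled by bounding the time that a neuron spends near zero.

## 3 A dimension-free spectral law

Our main result is the following.

**Theorem 1 (Spectral law).** *Assume that $\kappa<\infty$, that $\phi'>0$ on $(0,\infty)$, and that $n,d\ge4$. Let $\mu$ have a continuous positive density on $\mathbb R^d$, on a centered ball, or on a centered sphere. Almost surely, there are random constants $0<c\le C<\infty$ such that*

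$$
c\,j^{-\kappa-3/2}\le\lambda_j\le C\,j^{-\kappa-3/2}\qquad\text{for all } j\ge1 .
$$

The table compares decay exponents for inputs on $\mathbb S^{d-1}$. The entry for smooth activations at infinite depth comes from Theorem 2.

| Activation | $\kappa$ | Infinite width [3, 4] | Infinite depth, finite width |
|---|---|---|---|
| ReLU, leaky ReLU, SELU | $1$ | $1+\frac1{d-1}$ | $5/2$ |
| ELU (parameter $1$), CELU | $2$ | $1+\frac3{d-1}$ | $7/2$ |
| Tanh, GELU, Swish | $\infty$ | faster than any power | faster than any power |

Theorem 1 follows by combining Theorem 2, Theorem 3 and Proposition 2 below.

### 3.1 The upper bound

**Theorem 2.** *Let $n,d\ge1$ and $\kappa<\infty$. There is a constant $C$, depending only on $n$ and $\phi$, such that*

$$
\mathbb E\,\sup_{j\ge1}\,j^{\kappa+3/2}\lambda_j\le C\int\big(1+\|x\|^2/d\big)^C\,\mu(dx).
$$

*If $\kappa=\infty$, the bound holds with any positive integer in place of $\kappa$, and $C$ also depends on that integer.*

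The proof is in Appendix D, and its idea explains the exponent. Cut $[0,1]$ into $m$ intervals of length $\tau=1/m$. If no neuron changes sign on an interval, the dependence of $F_t(x)$ on $t$ is well approximated there by a bounded number of iterated integrals of $B$. These integrals are the same for every input. A neuron changes sign on a fraction of order $\sqrt\tau$ of the intervals, and the squared error on those is of order $\tau^\kappa$. Hence an operator of rank $O(m)$ approximates $T$ with squared error $m^{-\kappa-1/2}$. Bounding singular values by piecewise approximation is a method of Birman and Solomyak [14]. Here iterated integrals take the place of polynomials.

### 3.2 The lower bound

A lower bound requires that some neuron change sign on the data. Let $\mathcal M\subset\mathbb R^d$ be a smooth submanifold without boundary, possibly an open set. We say that $\mu$ *charges* $\mathcal M$ if $\mu\ge\rho\cdot\mathrm{vol}_{\mathcal M}$ for some continuous $\rho>0$. We write $\circ$ for the coordinate-wise product.

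**Definition 1.** A point $x_0\in\mathcal M$, with $y=W_{in}x_0$, is a *switching point* if exactly one coordinate $y^i$ vanishes, and there are tangent vectors $v_1,v_2,v_3$ at $x_0$ such that:

- $(W_{in}v_1)^i\neq0$ and $(W_{in}v_2)^i=(W_{in}v_3)^i=0$;
- the vectors $\phi(y)$, $\phi'(y)\circ W_{in}v_2$ and $\phi'(y)\circ W_{in}v_3$ are linearly independent.

**Theorem 3.** *Let $\kappa<\infty$ and let $\mu$ charge $\mathcal M$. Almost surely on the event that $\mathcal M$ has a switching point, $\inf_j j^{\kappa+3/2}\lambda_j>0$.*

**Proposition 2.** *Assume that $n\ge4$ and that $\phi'>0$ on $(0,\infty)$.*

1. *If $d\ge4$ and $\mathcal M$ is a centered sphere, or an open set containing one, then a switching point exists almost surely.*
2. *Suppose that some $x\in\mathcal M$ and three tangent vectors at $x$ are linearly independent, as always happens when $\dim\mathcal M\ge4$. Then a switching point exists with probability at least $1-e^{-cn}$, where $c=c(\mathcal M,\phi)>0$.*

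The proofs are in Appendices E and F. For each time interval, we construct a weight perturbation whose effect on the output is concentrated in a thin slab around the *switching surface* $\{x:X^i_t(x)=0\}$. The difficulty is to show that these $m$ functions do not concentrate near a subspace of dimension $o(m)$.

Near a switching point, the position and two slopes of the surface move like a three-dimensional Brownian motion, which is transient. Slabs from different intervals therefore usually cross at an angle. This alone loses a logarithm, which we remove by giving each function zero mean across its slab.

Heuristically, the switching surfaces trace out a Brownian path, a set of dimension $2$ whatever the values of $n$ and $d$. A kernel with a singularity of order $2\kappa+1$ on such a set should have exponent $1+(2\kappa+1)/2$, as in the spectral theory of fractals [15].

### 3.3 Finite depth

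**Corollary 1.** *In the setting of Theorem 1, let $\nu<1/(2\kappa+1)$. There are random constants $0<c\le C<\infty$, independent of $L$, such that with probability tending to one as $L\to\infty$,*

$$
c\,j^{-\kappa-3/2}\le\lambda^L_j\le C\,j^{-\kappa-3/2}\qquad\text{for all } j\le L^\nu .
$$

The proof is in Appendix C.

## 4 Practical implications

**Depth does not replace width.** Let $\mu$ be uniform on $\mathbb S^{d-1}$, with $d\ge3$ and $\kappa<\infty$. The functions available to the linearized network form the range of $T$. If this range contains the Sobolev space $H^s$, the closed graph theorem gives $\lambda_j\ge c\,j^{-2s/(d-1)}$. Theorem 2 then forces $s\ge(2\kappa+3)(d-1)/4$. The function space of the infinite-width kernels in [3, 4] is $H^{d/2+\kappa-1}$, which violates this inequality. So, almost surely, the infinitely deep network does not contain that space at any finite width.

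**Effective number of parameters.** In the setting of Theorem 1, the effective dimension at ridge $\lambda\to0$ is

$$
\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\asymp\lambda^{-2/(2\kappa+3)} .
$$

For ReLU, linearized gradient flow has fitted about $t^{2/5}$ eigendirections by time $t$, compared with $t^{1-1/d}$ at infinite width. By Proposition 2, the exponent does not depend on the intrinsic dimension of the data either, once that dimension is at least $4$ and a switching point exists.

**Bayesian training preserves the law.** Theorem 1 is an almost sure statement, so it holds under any distribution of $(W_{in},B,w)$ that is absolutely continuous with respect to the initialization. This includes the posterior given a finite dataset with Gaussian label noise, however much feature learning that posterior involves.

## 5 Conclusion, discussion, and limitations

At fixed width, the infinite-depth NTK is a random kernel of infinite rank. Its spectral exponent depends on the network only through the order of the singularity of the activation function.

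Several questions remain open.

- Our constants depend on the width, so the law describes the tail of the spectrum at fixed $n$. We do not locate the crossover from the infinite-width behavior, and we do not prove that $j^{\kappa+3/2}\lambda_j$ converges.
- For $\min(n,d)\le3$ we do not determine the exponent.
- The range of indices in Corollary 1 is probably not optimal.
- The results do not cover weights trained by gradient descent.

The architecture also matters. With two-layer blocks, each layer brings independent switching surfaces, and depth behaves differently [10].

# Appendix

## A Review of the tools

The filtration $(\mathcal F_t)$ is generated by $W_{in}$ and $B$. We use versions of all processes that are jointly measurable in the input. For vectors and matrices, $\|\cdot\|$ is the Euclidean norm. For operators, $s_j$ is the $j$-th singular value and $\|\cdot\|_1$ is the trace norm. Thus $\lambda_j=s_j(T)^2$. Constants $c,C$ may change from line to line.

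We freely use the Burkholder–Davis–Gundy (BDG) inequality, Gronwall's lemma, Kolmogorov's continuity theorem, and Itô's formula for functions on $\mathbb R$ with Lipschitz derivative [16]. We also use the following results.

**(T1) Local times** [16, 17]. A continuous local martingale $M$ on $[0,1]$ has local times $\ell^z$ such that $\int_0^1g(M_t)\,d\langle M\rangle_t=\int g(z)\ell^z\,dz$ for all Borel $g\ge0$. Moreover, $\|\sup_z\ell^z\|_{L^p}\le C_p\|\langle M\rangle_1^{1/2}\|_{L^p}$.

**(T2) Euler scheme** [18]. Consider an autonomous SDE with Lipschitz coefficients, started at $0$. The uniform error on $[0,1]$ of the piecewise constant Euler scheme with step $1/L$ has $L^p$ norm at most $CL^{-1/2+\varepsilon}$. The constant depends only on $p$, $\varepsilon$, the dimensions, the Lipschitz constant and the size of the coefficients at $0$.

**(T3) Singular values** [19]. For compact operators $A,A'$,

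$$
\sum_{j>\ell}s_j(A)^2=\min_{\operatorname{rank}A''\le\ell}\|A-A''\|_{HS}^2,\qquad s_{i+j-1}(A+A')\le s_i(A)+s_j(A'),
$$

$$
\sum_{j\le\ell}s_j(A+A')\le\ell\,s_1(A)+\|A'\|_1,\qquad \|A^*A'\|_1\le\|A\|_{HS}\|A'\|_{HS}.
$$

The next lemma supplies the cancellation in the lower bound.

**Lemma 1.** *Let $E\subset\mathbb R^2$ be a closed square, $K\ge2$ and $N\ge1$. Let $\varphi\in C^1(E)$ and let $A:E\times\mathbb R\to\mathbb R$ be continuous. Assume that:*

- *$\|\nabla\varphi\|_{C^{1/8}}\le K$, and $\|A(\cdot,\xi)\|_{C^{1/8}}\le K$ for every $\xi$;*
- *$A(v,\xi)=0$ if $v\in\partial E$ or $|\xi|>K$, and $\int A(v,\xi)\,d\xi=0$ for every $v$;*
- *$\|\nabla\varphi(v)\|\ge1/K$ whenever $A(v,N\varphi(v))\ne0$.*

*Then $\big|\int_EA(v,N\varphi(v))\,dv\big|\le CK^CN^{-9/8}$, where $C$ depends only on $E$.*

*Proof.* Take a smooth partition of unity subordinate to squares of side $cK^{-16}$, with $c$ so small that $\nabla\varphi$ varies by at most $1/(4K)$ on each square. The number of elements and their Lipschitz constants are at most $CK^C$. It suffices to treat one element $\rho$ whose square contains a point where the integrand is nonzero. Throughout that square, one partial derivative satisfies $|\partial\varphi|\ge1/(4K)$.

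On each segment in that coordinate direction, substitute $y=\varphi(v)$. The inverse map $y\mapsto v(y)$ is $4K$-Lipschitz. Put $\tilde A(y,\xi)=(\rho A/|\partial\varphi|)(v(y),\xi)$. This function vanishes at both ends of the segment, so its extension by zero has $C^{1/8}$ norm in $y$ at most $CK^C$. It also has zero mean in $\xi$. Hence

$$
\Big|\int\tilde A(y,Ny)\,dy\Big|=\frac1N\Big|\int\big[\tilde A(\xi/N,\xi)-\tilde A(0,\xi)\big]d\xi\Big|\le CK^CN^{-9/8}.
$$

Integrating over the other coordinate concludes the proof. ∎

## B Technical results for a single input

In this section $X_0$ is fixed, and constants do not depend on it. Set $\sigma_t=\|\phi(X_t)\|/\sqrt n$, so that $d\langle X^i,X^j\rangle_t=\delta_{ij}\sigma_t^2\,dt$. Itô's formula gives

$$
dJ_t^{-1}=J_t^{-1}\big(-dB_t\,D_t+n^{-1}D_t^2\,dt\big).\tag{1}
$$

Put $\Gamma_t=1+\|X_t\|+\|J_t\|+\|J_t^{-1}\|$. Since $D_t$ is bounded, $\|\sup_t\Gamma_t\|_{L^p}\le C_p(1+\|X_0\|)$.

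### B.1 Time spent near zero

The first step in the next proof is a version of the quasi-geometric Brownian behavior found in [1, Theorem 1].

**Lemma 2.** *If $\sigma_0=0$, then $X$ is constant. Otherwise $\sigma_t>0$ for all $t$, and $\mathbb E[\sup_{t\in[s,1]}\sigma_t^p\mid\mathcal F_s]\le C_p\sigma_s^p$. In this case there is a random variable $\Lambda$ with $\|\Lambda\|_{L^p}\le C_p$ for all $p$, such that $\sup_t\sigma_t\le\Lambda\sigma_0$ and*

$$
\int_0^1g(X_t^i)\,dt\le\frac{\Lambda}{\sigma_0}\int_{\mathbb R}g\qquad\text{for all } i \text{ and all Borel } g\ge0 .\tag{2}
$$

*Proof.* Since $\phi(0)=0$ and $\phi',\phi\phi''$ are bounded, $\phi^2$ has a Lipschitz derivative. By Itô's formula, $\sigma_t^2$ has drift bounded by $C\sigma_t^2$ and quadratic variation rate bounded by $C\sigma_t^4$. So $\sigma_t^2$ equals $\sigma_0^2$ times the stochastic exponential of an Itô process with bounded coefficients. This proves the first assertions. It also shows that $\rho=\sup_t\max(\sigma_t/\sigma_0,\sigma_0/\sigma_t)$ has bounded moments. By (T1), we can take

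$$
\Lambda=\rho+\rho^2\sigma_0^{-1}\sum_i\sup_z\ell^z(X^i).\qquad∎
$$

The function $\phi'$ is bounded, and Lipschitz on each side of $0$. So (2) gives, simultaneously for all $\Delta>0$,

$$
\int_0^1\sup_{\|y-X_t\|\le\Delta}\|\phi'(y)-\phi'(X_t)\|^2\,dt\le C\big(\Delta^2+\Lambda\Delta/\sigma_0\big).\tag{3}
$$

### B.2 Short-time expansion

If $\kappa=\infty$, we let $\kappa$ denote an arbitrary positive integer from now on. Put $c_\phi=(\phi_+^{(\kappa)}(0)-\phi_-^{(\kappa)}(0))/\kappa!$. The entries of $F_t$ can be written as

$$
F_t^{ab}=n^{-1/2}\langle p_0,\Phi_t^{ab}\rangle,\qquad \Phi_t^{ab}=J_t^{-1}e_a\,\phi(X_t^b)\in\mathbb R^n,
$$

and the process $\Phi$ is adapted.

Let $\mathcal S_s$ be the linear span of the iterated Itô integrals of $(t,B_t)$ over $[s,t]$ of length at most $\kappa+1$, including the constant $1$. We view them as functions of $t$. This random space does not depend on the input, and its dimension is at most some $N_0=N_0(n,\kappa)$. By Itô's formula, it contains all polynomials in $B_t-B_s$ of degree at most $\kappa+1$.

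Call a process *elementary* if each of its entries is a linear combination of these integrals with $\mathcal F_s$-measurable coefficients. For $\tau\in(0,1]$, define

$$
g_s=\sum_{i=1}^n\Big(1+\frac{|X_s^i|}{\sigma_s\sqrt\tau}\Big)^{-1},
$$

with $g_s=0$ and $\Lambda=0$ if $\sigma_0=0$. Lemma 2 gives

$$
\int_0^1g_s^2\,ds\le C\Lambda^2\sqrt\tau .\tag{4}
$$

For $\mathcal F_s$-measurable $\delta$, we write $Z=O_s(\delta)$ if $\mathbb E[\|Z\|^p\mid\mathcal F_s]^{1/p}\le C_p\Gamma_s^{C_p}\delta$ for every $p$.

**Lemma 3.** *There are elementary processes $P_{s,\cdot}$ and $P'_{s,\cdot}$ such that, uniformly in $\tau$ and in $s\le t\le\min(s+2\tau,1)$,*

$$
\Phi_t=P_{s,t}+O_s\big(\tau^{\kappa/2}g_s+\tau^{(\kappa+1)/2}\big),\tag{5}
$$

$$
\Phi_t^{11}=c_\phi\,J_s^{-1}e_1\,(\hat X_t)_+^\kappa+P'_{s,t}+O_s\big(\tau^{(\kappa+1)/2}\big),\tag{6}
$$

*where $\hat X_t=X_s^1+e_1^\top(B_t-B_s)\phi(X_s)$.*

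*Proof.* Write $\epsilon=\tau^{(\kappa+1)/2}$ and $M_t=J_sJ_t^{-1}$.

*Freezing the branches.* Let $\phi^\circ$ act on coordinate $i$ as $\phi_+$ if $X_s^i>0$, and as $\phi_-$ otherwise. Define $X^\circ,D^\circ,M^\circ$ for $t\ge s$ by the same equations as $X,D,M$, with $\phi^\circ$ in place of $\phi$ and with $X_s^\circ=X_s$, $M_s^\circ=I$. Set $\Phi_t^{\circ,ab}=J_s^{-1}M_t^\circ e_a\,\phi^\circ(X_t^\circ)^b$.

The pair $(X^\circ,M^\circ)$ is $O_s(1)$. It solves an autonomous SDE whose coefficients are smooth, with derivatives of polynomial growth. Apply Itô's formula to $\Phi^\circ$, then to each resulting integrand, $\kappa+1$ times in all. This writes $\Phi^\circ$ as an elementary process plus $(\kappa+1)$-fold integrals of $O_s(1)$ integrands. Thus $\Phi_t^\circ=P_{s,t}+O_s(\epsilon)$.

*Proof of (5).* Let $\omega=\sup_u\|X_u-X_s\|$, the supremum being over the time window. Then $\omega=O_s(\sigma_s\sqrt\tau)$. If neuron $i$ is on different branches at times $s$ and $u$, then both $|X_s^i|$ and $|X_u^i|$ are at most $\omega$. So the event $A$ that some neuron changes branch satisfies

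$$
1_A\le\Big(1+\frac{\omega}{\sigma_s\sqrt\tau}\Big)g_s=O_s(g_s).
$$

(If $\sigma_0=0$, then $A$ is empty.) Taylor's formula for $\phi_+-\phi_-$ gives

$$
\|(\phi-\phi^\circ)(X_u)\|\le C\omega^\kappa1_A,\qquad\|(\phi'-\phi^{\circ\prime})(X_u)\|\le C\omega^{\kappa-1}1_A .
$$

By BDG and Gronwall's lemma we obtain, in turn,

$$
X-X^\circ=O_s(\epsilon g_s),\qquad D-D^\circ=O_s(\tau^{(\kappa-1)/2}g_s),\qquad M-M^\circ=O_s(\tau^{\kappa/2}g_s).
$$

Hence $\Phi-\Phi^\circ=O_s(\tau^{\kappa/2}g_s)$, which proves (5).

*Proof of (6).* Here $\phi^\circ$ denotes the branch of neuron $1$. We have

$$
J_s(\Phi_t^{11}-\Phi_t^{\circ,11})=(M_t-M_t^\circ)e_1\,\phi(X_t^1)+M_t^\circ e_1\big[\phi(X_t^1)-\phi^\circ(X_t^{\circ,1})\big].\tag{7}
$$

In the first term, replacing $\phi(X_t^1)$ by $\phi(X_s^1)$ costs $O_s(\epsilon)$. By (1) and the estimates above,

$$
(M_t-M_t^\circ)e_1=-\int_s^tM_u^\circ\,dB_u\,e_1\,(\phi'-\phi^{\circ\prime})(X_u^1)+O_s(\epsilon).
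$$

The integrand vanishes unless neuron $1$ has changed branch, and in that case $|\phi(X_s^1)|\le C\omega$. After multiplication by $\phi(X_s^1)$, the integrand is therefore $O_s(\tau^{\kappa/2})$. So the first term of (7) is $O_s(\epsilon)$.

Since $M_t^\circ-I=O_s(\sqrt\tau)$, the second term of (7) is $e_1(\phi-\phi^\circ)(X_t^1)+O_s(\epsilon)$. By Taylor's formula, this equals

$$
c_\phi\,e_1\,q(X_t^1)+O_s(\epsilon),\qquad q(y)=y_+^\kappa-1_{\{X_s^1>0\}}\,y^\kappa .
$$

Now $|q'(y)|\le\kappa|y-X_s^1|^{\kappa-1}$ and $X_t^1-\hat X_t=O_s(\tau)$, so $q(X_t^1)=q(\hat X_t)+O_s(\epsilon)$. Finally, $\hat X_t^\kappa$ is elementary and can be absorbed into $P'$. ∎

## C Proof of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Fix $X_0$ and let $\Delta=\sup_t\|Y_{\lfloor tL\rfloor}-X_t\|$. If $\sigma_0=0$, then $\Delta=0$. Otherwise, (T2) applied to $(X-X_0)/\sigma_0$ gives $\|\Delta\|_{L^p}\le C\sigma_0L^{-1/2+\varepsilon}$. Put $\bar D_t=\operatorname{diag}\phi'(Y_{\lfloor tL\rfloor})$. By (3), in both cases,

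$$
\Big\|\int_0^1\|\bar D_t-D_t\|^2dt\Big\|_{L^p}\le C(1+\|X_0\|)^2L^{-1/2+\varepsilon}.
$$

The matrix $\partial Y_L/\partial Y_l$ is the value at time $1$ of the solution of $d\bar J_u=dB_u\,\bar D_u\bar J_{\lfloor uL\rfloor/L}$ with $\bar J_{l/L}=I$. For $t\in[(l-1)/L,l/L)$, BDG and Gronwall's lemma give

$$
\|\partial Y_L/\partial Y_l-J_1J_t^{-1}\|_{L^p}\le C(1+\|X_0\|)L^{-1/4+\varepsilon/2}.
$$

Hence $\mathbb E\|F_t^L-F_t\|^2\le C(1+\|X_0\|)^4L^{-1/2+\varepsilon}$. Integrating over $t$, $W_{in}$ and $x$ proves the first claim. The second follows by Cauchy–Schwarz. ∎

*Proof of Corollary 1.* By (T3),

$$
s_{2j-1}(T)\le s_j(T_L)+j^{-1/2}\|T_L-T\|_{HS},
$$

and the same holds with $T$ and $T_L$ exchanged. Since $\nu(\kappa+1/2)<1/2$, Proposition 1 shows that $L^{\nu(\kappa+1/2)}\|T_L-T\|_{HS}^2\to0$ in probability. The last term in the display is thus $o(j^{-\kappa/2-3/4})$ in probability, uniformly in $j\le L^\nu$. Theorem 1 and the monotonicity of singular values conclude the proof. ∎

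## D Proof of Theorem 2

From now on, $m$ is a power of $2$, $\tau=1/m$, $t_k=k\tau$ and $I_k=[t_k,t_{k+1}]$ for $0\le k<m$.

Choose $s_0=0$ and $s_k\in I_{k-1}$ for $k\ge1$. In the definition of $T$, replace $\Phi_t$ by $P_{s_k,t}$ on $I_k$. The resulting operator vanishes on every $h$ whose entries are orthogonal to $\mathcal S_{s_k}$ on each $I_k$. Its rank is therefore at most $N_1m$, where $N_1=n^2N_0$.

Let $R_{s,t}=\Phi_t-P_{s,t}$. Applying (T3) and averaging over the choice of the $s_k$ gives

$$
\sum_{j>N_1m}\lambda_j\le\int\|p_0(x)\|^2\sum_{k<m}\zeta_k(x)\,\mu(dx),\tag{8}
$$

where

$$
\zeta_0=\int_{I_0}\|R_{0,t}\|^2dt,\qquad \zeta_k=\frac1\tau\int_{I_{k-1}}\int_{I_k}\|R_{s,t}\|^2\,dt\,ds\quad(k\ge1).
$$

Fix $X_0$, and let $C_0$ denote constants of the form $C(1+\|X_0\|)^C$. By (5), $\|\zeta_0\|_{L^2}\le C_0\tau^{\kappa+1}$.

For $k\ge1$, define $\bar\zeta_k$ as $\zeta_k$, but with $\mathbb E[\|R_{s,t}\|^2\mid\mathcal F_s]$ in place of $\|R_{s,t}\|^2$. By (4) and (5),

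$$
\sum_{k\ge1}\bar\zeta_k\le C\,\sup_t\Gamma_t^C\,(1+\Lambda^2)\,\tau^{\kappa+1/2}.
$$

The random prefactor does not depend on $m$, and its $L^2$ norm is at most $C_0$.

The difference $\zeta_k-\bar\zeta_k$ is $\mathcal F_{t_{k+1}}$-measurable and has zero mean given $\mathcal F_{t_{k-1}}$. Differences whose indices are at least two apart are thus orthogonal. Using Jensen's inequality, (5), (4) and $g_s\le n$, we obtain

$$
\mathbb E\Big(\sum_{k\ge1}(\zeta_k-\bar\zeta_k)\Big)^2\le C\tau\,\mathbb E\int_0^1\Gamma_s^C\big(\tau^{2\kappa}g_s^2+\tau^{2\kappa+2}\big)ds\le C_0\tau^{2\kappa+3/2}.
$$

After multiplication by $m^{\kappa+1/2}$, both this sum and $\zeta_0$ have $L^2$ norm at most $C_0m^{-1/4}$. This is summable over powers of $2$. Consequently,

$$
\Big\|\sup_m\,m^{\kappa+1/2}\sum_{k<m}\zeta_k\Big\|_{L^2}\le C_0 .
$$

Insert this in (8), apply Cauchy–Schwarz, and integrate over $X_0\sim\mathcal N(0,d^{-1}\|x\|^2I)$. This gives

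$$
\mathbb E\sup_m\,m^{\kappa+1/2}\sum_{j>N_1m}\lambda_j\le C\int(1+\|x\|^2/d)^C\mu(dx).
$$

We have $N_1m\,\lambda_{2N_1m}\le\sum_{j>N_1m}\lambda_j$, so monotonicity proves the bound for $j\ge2N_1$. The remaining eigenvalues are at most $\|T\|_{HS}^2$, whose expectation obeys the same bound. ∎

## E Proof of Theorem 3

We condition on a matrix $W_{in}$ for which there is a switching point $x_0$, and relabel the neurons so that $i=1$. Constants may depend on $W_{in}$, $\mathcal M$, $\mu$, $n$ and $\phi$. They do not depend on $m$, and they are deterministic unless stated otherwise.

### E.1 Localization

Let $d_0=\dim\mathcal M\ge3$. Choose a smooth chart $z\mapsto x(z)$ on $Q=[-a_0,a_0]^{d_0}$ with $x(0)=x_0$ and $\partial_ax(0)=v_a$ for $a=2,3$, such that $\gamma(z)=W_{in}x(z)$ satisfies $\gamma^1(z)=z_1$. For small $a_0$, neither $\phi(\gamma)$ nor any $\gamma^b$ with $b\ge2$ vanishes on $Q$. Since $\mu$ charges $\mathcal M$, restriction is a bounded map from $L^2(\mu)$ to $L^2(Q)$. We index all processes by $z$.

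**Lemma 4.** *The field $(X_t(z),J_t(z))$ has a version that is Hölder continuous of every order below $1/2$ on $[0,1]\times Q$. For this version, $X_t\in C^1(Q)$ and $\nabla X_t=J_t\nabla\gamma$.*

*Proof.* The variable $\Delta=\sup_t\|X_t(z)-X_t(z')\|$ has $L^p$ norm at most $C\|z-z'\|$, and $\sigma_0$ is bounded below on $Q$. So (3), BDG and Gronwall's lemma give

$$
\|J_t(z)-J_t(z')\|_{L^p}\le C\|z-z'\|^{1/2},
$$

$$
\big\|X_t(z')-X_t(z)-J_t(z)(\gamma(z')-\gamma(z))\big\|_{L^p}\le C\|z-z'\|^{3/2}.
$$

Time increments have $L^p$ norm at most $C|t-t'|^{1/2}$, so Kolmogorov's theorem gives the Hölder version. Summing the second estimate over fine subdivisions of a segment shows that $X_t(z')-X_t(z)$ is the integral of $J_t\nabla\gamma$ along that segment. By continuity, this holds simultaneously for all $t,z,z'$. ∎

By interpolation, $t\mapsto J_t$ is continuous in $C^{1/4}(Q)$. Hence the stopping time

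$$
S=1\wedge\inf\big\{t:\|X_t-\gamma\|_{C^0(Q)}+\|J_t-I\|_{C^{1/4}(Q)}\ge\varepsilon_0\big\}
$$

is positive almost surely. For $\varepsilon_0$ small, the following hold on $Q$ for all $t\le S$:

- the neurons $b\ge2$ keep their initial signs;
- $|X_t^1(z)-z_1|\le a_0/4$ and $1/2\le\partial_1X_t^1\le2$;
- $X_t$, $\nabla X_t$ and $J_t^{-1}$ are bounded in $C^{1/4}(Q)$ by a constant.

### E.2 Transience of the switching surface

For $t\le S$, we record the value of neuron $1$ and two slopes of its level set:

$$
\pi_{t,a}=\frac{\partial_aX_t^1}{\partial_1X_t^1}\quad(a=2,3),\qquad Z_t=(X_t^1,\pi_{t,2},\pi_{t,3}).
$$

We have $d\,\partial_aX^1=\sum_b\phi'(X^b)\,\partial_aX^b\,dB^{1b}$. Itô's formula then gives $dZ=\sum_{b=1}^nG^b\,dB^{1b}+G^0dt$, where $G_1^b=\phi(X^b)$, $G_1^0=0$, and for $a=2,3$,

$$
G_a^b=\phi'(X^b)\,\frac{\partial_aX^b-\pi_a\,\partial_1X^b}{\partial_1X^1},\qquad G_a^0=-\frac1n\sum_{b=1}^nG_a^b\,\frac{\phi'(X^b)\,\partial_1X^b}{\partial_1X^1}.
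$$

Note that $G_2^1=G_3^1=0$, so the possibly discontinuous factor $\phi'(X^1)$ drops out. All the coefficients are therefore bounded in $C^{1/4}(Q)$ up to time $S$.

**Lemma 5.** *Choose $a_0$, and then $\varepsilon_0$, small enough. Then for all $s\ge0$, $\delta\in(0,1]$, $\alpha>0$ and $z\in Q$,*

$$
\mathbb E\Big[\sup_{t\in[s,s+2\delta]}\|Z_{t\wedge S}-Z_{s\wedge S}\|_{C^{1/8}(Q)}\,\Big|\,\mathcal F_s\Big]\le C\sqrt\delta,\tag{9}
$$

$$
\mathbb P\Big(\exists\,t\in[s+\delta,S]:\|Z_t(z)-Z_s(z)\|\le\alpha\sqrt\delta\,\Big|\,\mathcal F_s\Big)\le C\alpha^{2/5}.\tag{10}
$$

*Proof.* Consider the process $Z_{t\wedge S}(z)-Z_{s\wedge S}(z)$ with the supremum norm in $t$. By BDG, its conditional $L^p$ norm is at most $C\sqrt\delta$, and that of its increment between $z$ and $z'$ is at most $C\sqrt\delta\,\|z-z'\|^{1/4}$. Kolmogorov's theorem with $p>8d_0$ gives (9).

At $(t,z)=(0,0)$, the covariance $\Sigma=\frac1n\sum_{b\ge1}G^b(G^b)^\top$ is $1/n$ times the Gram matrix of the three vectors in Definition 1. It is therefore invertible. On $\{s<S\}$, put $N_t=\Sigma^{-1/2}(Z_t(z)-Z_s(z))$ for $t\in[s,S]$.

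As $a_0,\varepsilon_0\to0$, the covariance of $N$ tends uniformly to $I$, $N$ tends uniformly to $0$, and its drift stays bounded. We may thus assume that the covariance has its eigenvalues in $[0.99,1.01]$, and that $\|N\|$ times the norm of the drift is at most $1/5$. Then $\|N\|^2$ has drift at least $2$. Away from $0$, the drift of $\|N\|^{-1/2}$ is at most

$$
\Big(-\tfrac14\big(2.97-\tfrac52\cdot1.01\big)+\tfrac1{10}\Big)\|N\|^{-5/2}\le0 .
$$

It suffices to prove (10) for $N$ and for $\alpha<1$. Let $\nu$ be the first time at which $\|N\|=\alpha^{1/5}\sqrt\delta$. Optional stopping for $\|N\|^2$ gives $2\,\mathbb E[\nu\wedge S-s\mid\mathcal F_s]\le\alpha^{2/5}\delta$. Hence $\nu\wedge S\ge s+\delta$ has conditional probability at most $\alpha^{2/5}$. After time $\nu$, optional stopping for $\|N\|^{-1/2}$ shows that $\|N\|$ reaches $\alpha\sqrt\delta$ by time $S$ with probability at most $(\alpha/\alpha^{1/5})^{1/2}=\alpha^{2/5}$. The event in (10) requires one of these two events. ∎

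### E.3 Test perturbations

For $u\in[0,1]$, let $\beta_k(u)=\tau^{-1/2}(B_{t_k+u\tau}-B_{t_k})^\top e_1$. Let $\mathcal S^k\subset L^2[0,1]$ be the restriction of $\mathcal S_{t_k}$ to $I_k$, written in the variable $u$. By Brownian scaling, the pairs $(\beta_k,\mathcal S^k)$ are i.i.d., and their law does not depend on $m$.

Put $y_0=\phi(\gamma(0))\ne0$. The range of $\langle\beta_k,y_0\rangle$ is almost surely a nontrivial interval, and truncated powers with distinct interior knots are linearly independent on an interval. So the functions $(\xi+\langle\beta_k,y_0\rangle)_+^\kappa$, $\xi\in\mathbb Q$, do not all lie in the finite-dimensional space $\mathcal S^k$. Consequently, there are deterministic $\xi_0$ and $R_0$ such that the following event has positive probability:

$$
\sup_u\|\beta_k(u)\|\le R_0\qquad\text{and}\qquad\operatorname{dist}\big((\xi_0+\langle\beta_k,y_0\rangle)_+^\kappa,\ \mathcal S^k\big)\ge1/R_0 .
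$$

Call $k$ *good* when this event occurs. For good $k$, let $\eta_k$ be the normalized projection of $(\xi_0+\langle\beta_k,y_0\rangle)_+^\kappa$ onto $(\mathcal S^k)^\perp$. Otherwise let $\eta_k=0$. Define

$$
V_k(\xi,y)=\int_0^1\eta_k(u)\,\big(\xi+\langle\beta_k(u),y\rangle\big)_+^\kappa\,du .
$$

The function $\eta_k$ is orthogonal to all polynomials in $\beta_k$ of degree at most $\kappa+1$. Therefore

$$
V_k(\xi,y)=0\ \text{ if }|\xi|>R_0\|y\|,\qquad\int_{\mathbb R}V_k(\xi,y)\,d\xi=0 .\tag{11}
$$

For $y$ in a bounded set, $V_k$ is bounded and Lipschitz, with deterministic constants. For good $k$, we have $V_k(\xi_0,y_0)\ge1/R_0$.

Fix a smooth $\chi:Q\to[0,1]$ that vanishes on $\partial Q$ and equals $1$ on $Q/2$. Define $u_k\in L^2(Q;\mathbb R^n)$ by

$$
u_k=1_{\{t_k\le S\}}\,\tau^{-1/4}\,\chi\;J_{t_k}^{-1}e_1\;V_k\big(X_{t_k}^1/\sqrt\tau,\ \phi(X_{t_k})\big).
$$

By (11),

$$
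\|u_k(z)\|\le C\tau^{-1/4}\,1\{t_k\le S,\ |X_{t_k}^1(z)|\le C\sqrt\tau\}.\tag{12}
$$

The slab in (12) has volume at most $C\sqrt\tau$, so $\|u_k\|_{L^2(Q)}\le C$.

Let $U:\mathbb R^m\to L^2(Q;\mathbb R^n)$ be the operator with columns $u_k$. Let $U':\mathbb R^m\to L^2(Q)$ be the operator with columns $z\mapsto\langle p_0(z),u_k(z)\rangle$.

**Lemma 6.** *Almost surely, there is a random $c_1>0$ such that $\|U'\|_{HS}^2\ge c_1m$ for all large $m$.*

*Proof.* There is $b_0>0$ such that, for good $k$, we have $V_k(\xi,y)\ge1/(2R_0)$ whenever $|\xi-\xi_0|\le b_0$ and $\|y-y_0\|\le b_0$. Note that $\langle p_0,J_t^{-1}e_1\rangle=p_t^1$. Also, $p_0^1(0)=\langle w,J_1(0)e_1\rangle\ne0$ almost surely.

By continuity, we can choose a random $a_1\in(0,a_0/2]$, and then a random rational $a_2\in(0,S)$, such that for $z\in[-a_1,a_1]^{d_0}$ and $t\le a_2$,

$$
\|\phi(X_t(z))-y_0\|\le b_0,\qquad|p_t^1(z)|\ge|p_0^1(0)|/2,\qquad|X_t^1(z)-z_1|\le a_1/2 .
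$$

Let $m$ be large, and let $k$ be good with $t_k\le a_2$. On each line of this cube in the direction $z_1$, the set where $|X_{t_k}^1/\sqrt\tau-\xi_0|\le b_0$ has length at least $b_0\sqrt\tau$. So the $k$-th column of $U'$ has norm bounded below, uniformly in $k$ and $m$.

By Chebyshev's inequality and the Borel–Cantelli lemma, applied for each rational value of $a_2$, the number of such $k$ is eventually at least $c\,a_2m$. ∎

### E.4 Almost orthogonality

For a set of indices $\mathcal I$, let $U_{\mathcal I}$ be the operator with columns $u_k$, $k\in\mathcal I$. We take $m$ large enough that $C\sqrt\tau\le a_0/2$ in (12).

**Lemma 7.** *Let $\mathcal I=\{k_0,\dots,k_0+r-1\}$ and $\mathcal I'=\mathcal I+r$, with $k_0+2r\le m$. Then $\Xi=\|U_{\mathcal I}^*U_{\mathcal I'}\|_1$ satisfies $\Xi\le Cr$ and*

$$
\mathbb E[\Xi\mid\mathcal F_{t_{k_0}}]\le Cr^{1-c}
$$

*for some $c>0$.*

*Proof.* The first bound follows from (T3), so we may assume that $r$ is large. Let $\delta=r\tau$, and let $\varepsilon\in[r^{-1/4},1]$ be chosen below. Let $H$ be $\delta^{-1/2}$ times the supremum in (9), with $s=t_{k_0}$. For $k\in\mathcal I$, set

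$$
\theta_k(z)=\delta^{-1/2}\min_{l\in\mathcal I',\ t_l\le S}\|Z_{t_l}(z)-Z_{t_k}(z)\|,\qquad\psi_k=\min\{1,(\theta_k/\varepsilon-1)_+\},
$$

with $\min\emptyset=\infty$. We split $u_k=(1-\psi_k)u_k+\psi_ku_k$.

*Step 1: the part where the surfaces may be nearly tangent.* The function $1-\psi_k$ is supported in $\{\theta_k\le2\varepsilon\}$, and the right side of (12) is $\mathcal F_{t_k}$-measurable. Let $i=k_0+r-k\in\{1,\dots,r\}$. Applying (10) with time lag $i\tau$ and integrating over $z$ gives

$$
\mathbb E\big[\|(1-\psi_k)u_k\|_{L^2(Q)}^2\mid\mathcal F_{t_k}\big]\le C\big(\varepsilon\sqrt{r/i}\big)^{2/5}.
$$

The sum over $k\in\mathcal I$ is at most $C\varepsilon^{2/5}r$. By (T3) and Jensen's inequality, this part contributes at most $C\varepsilon^{1/5}r$ to the conditional mean of $\Xi$.

*Step 2: the transversal part.* We work on the event $\{H\le1/\varepsilon\}$, where $\|\psi_k\|_{C^{1/8}}\le C\varepsilon^{-2}$. Fix $k\in\mathcal I$ and $l\in\mathcal I'$ with $s=t_k<t=t_l\le S$.

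In the integral $\langle\psi_ku_k,u_l\rangle$, replace the variable $z_1$ by $\zeta=X_s^1(z)$. By (12), only $|\zeta|\le C\sqrt\tau$ contributes. For such $\zeta$, the coordinate $z_1$ is a $C^1$ function of the remaining coordinates on all of $[-a_0,a_0]^{d_0-1}$, with $\partial_az_1=-\pi_{s,a}$ for $a=2,3$.

Fix $\zeta$ and $z_4,\dots,z_{d_0}$, and put $v=(z_2,z_3)$. The integral over $v$ equals $\tau^{-1/2}\int A(v,\sqrt r\,\varphi(v))\,dv$, where $\varphi=X_t^1/\sqrt\delta$ and

$$
A(v,\xi)=\frac{\psi_k\,\chi^2\,\langle J_s^{-1}e_1,J_t^{-1}e_1\rangle}{\partial_1X_s^1}\;V_k\big(\zeta/\sqrt\tau,\phi(X_s)\big)\;V_l\big(\xi,\phi(X_t)\big).
$$

We check the hypotheses of Lemma 1 with $K=C\varepsilon^{-2}$. Since $\zeta$ is fixed, $\|A(\cdot,\xi)\|_{C^{1/8}}\le K$. The support and zero mean conditions follow from (11) and the choice of $\chi$. The chain rule gives

$$
\nabla_v\varphi=\delta^{-1/2}\,\partial_1X_t^1\,(\pi_t-\pi_s),
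$$

so $\|\nabla_v\varphi\|_{C^{1/8}}\le CH\le K$.

Wherever the integrand is nonzero, we have $\|Z_t-Z_s\|\ge\varepsilon\sqrt\delta$. At such points, for large $r$, we also have

$$
|X_t^1-X_s^1|\le C\sqrt\tau\le\varepsilon\sqrt\delta/2 .
$$

Hence $\|\pi_t-\pi_s\|\ge\varepsilon\sqrt\delta/2$, and $\|\nabla_v\varphi\|\ge\varepsilon/4\ge1/K$.

Lemma 1 now applies with $N=\sqrt r$. Integration over $\zeta$ cancels the factor $\tau^{-1/2}$, so

$$
|\langle\psi_ku_k,u_l\rangle|\le C\varepsilon^{-C}r^{-9/16}.
$$

The trace norm of an $r\times r$ matrix is at most $r^{3/2}$ times its largest entry in absolute value. This part therefore contributes at most $C\varepsilon^{-C}r^{15/16}$.

*Step 3: choice of $\varepsilon$.* By (9), the event $\{H>1/\varepsilon\}$ has conditional probability at most $C\varepsilon$, and there we use $\Xi\le Cr$. Altogether,

$$
\mathbb E[\Xi\mid\mathcal F_{t_{k_0}}]\le Cr\big(\varepsilon^{1/5}+\varepsilon^{-C}r^{-1/16}\big).
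$$

Taking $\varepsilon$ to be a sufficiently small negative power of $r$ proves the lemma. ∎

**Lemma 8.** *There are random variables $\mathcal E_m$, with $\mathcal E_m/m\to0$ almost surely, such that for every $\ell$ and every power of two $q\le m$,*

$$
\sum_{j\le\ell}s_j(U)^2\le Cq\ell+Cq^{-c}m+\mathcal E_m .
$$

*Proof.* Let $\mathcal G=U^*U$. For a power of two $r$, let $\mathcal G_r$ be the block-diagonal part of $\mathcal G$ with consecutive blocks of size $r$. Then $\mathcal G_m=\mathcal G$ and $s_1(\mathcal G_q)\le Cq$. Moreover, $\|\mathcal G_{2r}-\mathcal G_r\|_1=2\Sigma_r$, where $\Sigma_r$ is the sum of the variables $\Xi$ of Lemma 7 over the $m/(2r)$ consecutive pairs of blocks. By (T3),

$$
\sum_{j\le\ell}s_j(U)^2\le Cq\ell+2\sum_{q\le r<m}\Sigma_r,
$$

where $r$ runs over powers of two.

Each $\Xi$ is at most $Cr$ and is measurable at the time when the next pair begins. Subtracting conditional means gives $\Sigma_r\le Cmr^{-c}+|\mathcal N_r|$, where $\mathcal N_r$ is a sum of martingale differences with $\mathbb E\mathcal N_r^2\le Cmr$. The inequality of the lemma thus holds with

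$$
\mathcal E_m=2\sum_{r\le\sqrt m}|\mathcal N_r|+2\sum_{\sqrt m<r<m}\Sigma_r .
$$

Finally, $\mathbb E\mathcal E_m/m\le C(m^{-1/4}+m^{-c/2})$, which is summable over powers of two. ∎

### E.5 Conclusion

Define weight perturbations

$$
h_k(t)=1_{\{t_k\le S\}}\,1_{I_k}(t)\,\tau^{-1/2}\,\eta_k\big((t-t_k)/\tau\big)\,e_1e_1^\top .
$$

They are orthogonal and have norm at most $1$. Let $\tilde U:\mathbb R^m\to L^2(Q)$ have columns $\sqrt n\,c_\phi^{-1}\tau^{-\kappa/2-3/4}\,\chi\,Th_k$. Since restriction to $Q$ is bounded,

$$
s_j(\tilde U)^2\le Cm^{\kappa+3/2}\lambda_j .\tag{13}
$$

Apply (6) on $I_k$ with $s=t_k$. The elementary term integrates to zero against $h_k$, and the main term gives exactly the $k$-th column of $U'$. Let $R'_t(z)$ be the remainder in (6), and let $\Pi=\sup_Q\|p_0\|^2$, which is finite by Lemma 4. By Cauchy–Schwarz,

$$
\|\tilde U-U'\|_{HS}^2\le C\,\Pi\,\tau^{-\kappa-3/2}\int_Q\int_0^1\|R'_t(z)\|^2\,dt\,dz .
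$$

The double integral has mean at most $C\tau^{\kappa+1}$. Markov's inequality and the Borel–Cantelli lemma then give $\|\tilde U-U'\|_{HS}^2=o(m)$ almost surely.

Fix a realization for which this bound and Lemmas 6 and 8 hold. We have $s_j(U')^2\le\Pi\,s_j(U)^2$. In Lemma 8, choose first $q$ large, and then $\ell=\lfloor c_2m\rfloor$ with $c_2>0$ small. Both choices depend on the realization but not on $m$. For all large $m$ we get

$$
\sum_{j\le\ell}s_j(U')^2\le c_1m/2,\qquad\text{and hence, by Lemma 6,}\qquad\sum_{j>\ell}s_j(U')^2\ge c_1m/2 .
$$

By (T3), the square root of the last sum is the Hilbert–Schmidt distance to the operators of rank at most $\ell$. It follows that $\sum_{j>\ell}s_j(\tilde U)^2\ge c_1m/4$ for large $m$. Since $\tilde U$ has rank at most $m$, we obtain $s_{\ell+1}(\tilde U)^2\ge c_1/4$. By (13),

$$
\lambda_{\lfloor c_2m\rfloor+1}\ge\frac{c_1}{4C}\,m^{-\kappa-3/2}
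$$

for all large powers of two $m$. Monotonicity of $(\lambda_j)$ proves the theorem. ∎

## F Proof of Proposition 2

We verify the conditions of Definition 1 using four rows of $W_{in}$ only. Once these rows and a point $x_0\ne0$ are fixed, the remaining coordinates of $W_{in}x_0$ are almost surely nonzero, and adding coordinates preserves linear independence.

*Part 1.* It suffices to treat the sphere. Almost surely, the first four rows of $W_{in}$ are linearly independent. With $y=W_{in}x$, the set

$$
\Omega=\{x\in\mathcal M:\ y^1=0,\ y^2>0,\ y^3>0,\ y^4>0\}
$$

is then nonempty. The product $\phi(y^2)\phi(y^3)\phi(y^4)$ is positive on $\Omega$ and vanishes on its boundary, so it attains its maximum at some $x_0\in\Omega$. The first row of $W_{in}$ is tangent to the sphere at $x_0$, and serves as $v_1$.

The tangent space of $\Omega$ at $x_0$ has codimension one in $\{v:(W_{in}v)^1=0\}$. So, as $v$ ranges over it, the vectors $\big(\phi'(y^b)(W_{in}v)^b\big)_{b=2,3,4}$ fill a subspace of $\mathbb R^3$ of dimension at least two. By maximality, this subspace is orthogonal to $\big(1/\phi(y^b)\big)_{b=2,3,4}$. The vector $\big(\phi(y^b)\big)_{b=2,3,4}$ is not, so it lies outside the subspace. This provides $v_2$ and $v_3$.

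*Part 2.* Let $x,v_1,v_2,v_3$ be linearly independent, with the $v_a$ tangent at $x$. Choose a $4\times d$ matrix that maps them respectively to $(0,1,1,1)^\top$, $e_1$, $e_2$ and $e_3$. Then $x$ is a switching point for these four neurons. By the implicit function theorem and continuity, every nearby matrix also has a switching point. Each of $\lfloor n/4\rfloor$ disjoint groups of four rows therefore produces one with a fixed positive probability, and the groups are independent. ∎
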